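# Separating Domain-Lifted Sampling from Domain-Lifted Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

If the models of a first-order sentence can be counted in time polynomial in the domain size, can they also be sampled in polynomial time? Both tasks are tractable throughout $\mathbf{C}^2$, the two-variable fragment with counting quantifiers. We show that one three-variable axiom breaks the connection. For any polynomial-time decidable family of sets, we construct such an axiom over unary and binary predicates. In $\mathbf{C}^2$ extended with this axiom and cardinality constraints, counting is tractable exactly when the family is easy to count, sampling is tractable exactly when the family is easy to sample, and probabilistic inference is always tractable. In particular, there is a domain-liftable logic in which even crude approximate sampling would factor the numbers $2^m-1$. A similar separation holds for single sentences $\forall x\forall y\forall z:\psi(x,y,z)$. We derive an exact complexity-theoretic condition for counting to imply sampling, and prove unconditionally that no black-box reduction exists. On the positive side, we give lifted samplers for $\mathbf{C}^2$ with an acyclicity, connectivity or strong connectivity axiom.

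## Introduction

We study how two problems about a fixed first-order sentence $\Gamma$ are related: computing the weighted number of its models on $[n]=\{1,\dots,n\}$, and drawing one of these models at random. For self-reducible problems, a counting algorithm yields a sampler (Jerrum, Valiant, and Vazirani 1986). That reduction conditions on more and more ground atoms, which destroys the symmetry that lifted counting relies on. When Wang et al. (2022) introduced first-order sampling, they therefore asked how much of the usual correspondence between counting and sampling survives in first-order logic.

The results obtained since then suggest that it survives intact. Their sampler for universal two-variable sentences has been extended to $\mathbf{FO}^2$, and then to $\mathbf{C}^2$ with cardinality constraints (Wang et al. 2023, 2024). All of these samplers are driven by calls to a lifted model counter. One might hope for a general principle: whenever an axiom can be added to $\mathbf{C}^2$ without losing lifted counting, it can be added without losing lifted sampling.

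In this paper, we refute that principle under a complexity assumption, and we determine exactly which assumption is needed. For example, we construct one three-variable sentence $A$ with the following properties.

- For every $\mathbf{C}^2$ sentence $\varphi$, which may use the predicates of $A$ as well as new ones, the weighted model count of $A\wedge\varphi$ is computable in polynomial time, even under cardinality constraints.
- Whenever $A$ has a model of size $n$, one can be written down in polynomial time.
- Sampling the models of $A$ in polynomial time, even with total variation error $0.99$, would factor $2^m-1$ in expected time polynomial in $m$.

The difficulty is to store a computation in a model so that three variables can verify it while no two-variable count depends on it. We store each bit as the parity of a permutation. A fixed $\mathbf{C}^2$ sentence distinguishes only boundedly many kinds of element, so it must treat two of the permuted elements alike. Even and odd permutations then have exactly the same total weight, much as a determinant with two equal rows vanishes.

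Theorem 1 applies this idea to arbitrary computations, and Theorem 2 gives a counterpart for universal sentences. Corollaries 1–4 contain the resulting separations, in both directions. Theorem 3 shows that several standard graph axioms do admit lifted sampling.

## Related Work

Domain-lifted inference was defined by Van den Broeck (2011). Lifted counting is known for $\mathbf{FO}^2$ (Van den Broeck, Meert, and Darwiche 2014) and $\mathbf{C}^2$ (Kuželka 2021). It extends to axioms for trees (van Bremen and Kuželka 2021), linear orders (Tóth and Kuželka 2023), acyclicity and connectivity (Malhotra, Bizzaro, and Serafini 2025), and strong connectivity (Kuang et al. 2024). For sampling, Zou et al. (2026a) recently gave a faster algorithm for $\mathbf{C}^2$, and Zou et al. (2026b) count and sample graphs of bounded treewidth with monadic second-order properties.

The known lower bounds do not address our question. Beame et al. (2015) encode Turing machines in three variables to make counting $\#\mathsf P_1$-hard. Jaeger (2015) derives hardness of inference from the hardness of first-order spectra, and Wang et al. (2024) note that spectra also make sampling hard. A sentence with a hard spectrum, however, is hard to count as well.

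It is folklore that a search problem with unique solutions is trivial to count and may still be hard to solve. With a parsimonious machine encoding, this gives an isolated sentence whose unweighted count is easy and whose models are hard to find. Such an encoding leaves the computation exposed to two-variable queries, so it does not give a liftable logic. Our contribution is to hide the computation from all such queries.

We borrow several tools. Alternating sums over permutations are known to vanish for partition functions with few states (Draisma et al. 2012). Addressing elements through a logarithmic vertex cover appears in the model-checking lower bounds of Lampis (2012). Our dynamic program combines the incremental histograms of Tóth and Kuželka (2023) and Zou et al. (2026a) with explicit states on a small separator, as in Kůla et al. (2025). Replacing existential quantifiers by rewards is due to Jaeger (2015); what we add is a way to count exactly the models that forgo the reward.

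## Background

### First-Order Logic

We use finite relational vocabularies with equality. The fragment $\mathbf{FO}^3$ has three variables, which may be requantified. Its subfragment $\mathbf{UFO}^3$ consists of the sentences $\forall x\forall y\forall z:\psi$ with $\psi$ quantifier-free. Sentences of $\mathbf{C}^2$ have two variables, quantifiers $\exists^{\ge j}$, and unary and binary predicates. We write $\oplus$ for exclusive or.

### Weighted First-Order Model Counting

A *weighting* assigns non-negative rationals $w(P)$ and $\bar w(P)$ to each predicate $P$. The weight $W(\omega)$ of a possible world $\omega$ has a factor $w(P)$ for each true ground atom of $P$ and a factor $\bar w(P)$ for each false one. The total weight of the models of $\Gamma$ on $[n]$ is $\mathsf{WFOMC}(\Gamma,n,w,\bar w)$.

The *count-statistics* of a world list the number of true atoms of each predicate. Together with $n$, they determine its weight. A *constraint* is any property of worlds, and we conjoin constraints like sentences. A *cardinality constraint* is a condition on $n$ and the count-statistics that is decidable in time polynomial in $n$.

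### Types and Profiles

Following Wang et al. (2022), the *U-type* of an element records the atoms that involve it alone. The *B-type* of an ordered pair of distinct elements records the atoms that involve both.

Fix a threshold $K\ge1$, an element $x$ and a set $Y$. The vector $\mathrm{cnt}(x,Y)$ has one entry for each B-type $\rho$ and U-type $\tau$. This entry is the number, truncated at $K$, of elements $y\in Y\setminus\{x\}$ of U-type $\tau$ such that $(x,y)$ has B-type $\rho$. Over disjoint sets these vectors add, with truncation. The *profile of $x$ towards $Y$* is the U-type of $x$ together with $\mathrm{cnt}(x,Y)$. The number $\nu$ of possible profiles does not depend on $n$.

We use the following version of the Scott normal form.

**Lemma 1.** *For every $\varphi\in\mathbf{C}^2$ there are auxiliary unary predicates, a threshold $K$ and a set of accepting profiles with the following property. Call a world accepted if every element has an accepting profile towards the whole domain. Then forgetting the auxiliary predicates is a bijection from the accepted worlds to the models of $\varphi$.*

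*Proof.* Working from the inside out, replace each subformula $\exists^{\ge j}y:\psi(x,y)$ by a new atom $P(x)$, and record the definition $\forall x:P(x)\leftrightarrow\exists^{\ge j}y:\psi(x,y)$. Treat quantification over $x$ symmetrically. Every world has exactly one expansion satisfying the definitions. In that expansion, $\varphi$ is equivalent to $\forall x:\theta(x)$ for a quantifier-free $\theta$. If $K$ is at least every $j$, the profile of $x$ decides whether $\theta$ and the definitions hold at $x$. □

We give the auxiliary predicates weights $w=\bar w=1$, so the bijection preserves weight.

## Problem Statement

Our randomized algorithms use fair coins, and their running time is measured in expectation. In this model, a choice with explicitly given rational probabilities can be made exactly in polynomial time.

**Definition 1** (Liftability)**.** *A sentence $\Gamma$ is domain-liftable if, for every weighting, $\mathsf{WFOMC}(\Gamma,n,w,\bar w)$ is computable in time polynomial in $n$. It is domain-liftable under sampling if, for every weighting, it has a lifted weighted model sampler (WMS). This is a polynomial-time algorithm that outputs each model on $[n]$ with probability proportional to its weight, provided the total weight is positive. A WMS for unit weights is a uniform model sampler (UMS).*

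Liftability results for an axiom concern all two-variable sentences conjoined with it.

**Definition 2** (Logic with an axiom)**.** *For a sentence or constraint $A$, the logic $\mathbf{C}^2[A]$ consists of all conjunctions $A\wedge\varphi\wedge\mathcal C$, where $\varphi\in\mathbf{C}^2$ may use old and new predicates and $\mathcal C$ is a cardinality constraint. The logic is domain-liftable (under sampling) if all its members are. It has lifted inference if, for each member $\Gamma$, each weighting and each $\mathbf{C}^2$ query $\psi$ over the predicates of $\Gamma$, the probability $\mathbb P[\psi\mid\Gamma]$ is computable in time polynomial in $n$ whenever it is defined.*

We compare these notions with ones that involve no logic.

**Definition 3** (Family)**.** *A family $L$ is a sequence of non-empty sets $L_m\subseteq\{0,1\}^{p(m)}$, $m\ge1$, where $p$ is a polynomial with natural coefficients and membership in $L_m$ is decidable in time polynomial in $m$. It is easy to count if $|L_m|$ is computable in time polynomial in $m$. It is easy to sample if a uniform element of $L_m$ can be drawn in time polynomial in $m$.*

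The function $m\mapsto|L_m|$ is essentially a census function in the sense of Goldsmith, Ogihara, and Rothe (2000).

## Counting and Sampling in $\mathbf{C}^2$ with a Three-Variable Axiom

Our main result says that the behaviour of any family is reproduced by an entire logic.

**Theorem 1.** *For every family $L$ there is an $\mathbf{FO}^3$ sentence $A_L$ over unary and binary predicates such that:*

1. *$\mathbf{C}^2[A_L]$ has lifted inference.*
2. *If $L$ is easy to count, then $\mathbf{C}^2[A_L]$ is domain-liftable. Conversely, if the models of $A_L$ can be counted in polynomial time, then $L$ is easy to count.*
3. *If $L$ is easy to sample, then $\mathbf{C}^2[A_L]$ is domain-liftable under sampling. Conversely, if $A_L$ has a lifted UMS, then $L$ is easy to sample.*

To prove it, we turn $L$ into a set of computation tables and store these tables in structures called frames. We then show that weighted counts do not depend on the stored table, and that they can be computed for any given table.

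### Computation Tables

Let $q(m)=\sum_{j=1}^m(p(j)+1)$, and define

$$L_m^+=\{0^{1+p(m)+q(m)}\}\cup\{1yz: y\in L_m,\ z\in\{0,1\}^{q(m)}\}.$$

This set has size $a_m=1+2^{q(m)}|L_m|$. We call its all-zero string the *dummy*.

Consider a deterministic Turing machine with one tape, with cells $0,1,2,\dots$, that starts on a blank tape and is offered a fresh input bit at every step. It runs through stages $m=1,2,\dots$. In stage $m$, it stores $1+p(m)+q(m)$ of the offered bits and tests whether they form a string of $L_m^+$. If they do not, it writes a permanent failure mark in cell $0$ at the last step of the stage. By the usual clocking, the duration of stage $m$ and the steps at which it stores bits depend only on $m$, and the duration is polynomial in $m$.

For $N\ge2$ and offered bits $g=g_0\cdots g_{N-1}$, let $t^g(r,c)$ describe cell $c$ after $r$ steps, for $0\le r,c<N$. The description includes the state if the head is on that cell. We encode descriptions in $\Sigma=\{0,1\}^d$. Row $0$ is $(\mathsf{start},\mathsf{blank},\dots,\mathsf{blank})$, and there is a fixed total function $f$ such that

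$$t^g(r+1,c)=f\big(t^g(r,c-1),\,t^g(r,c),\,t^g(r,c+1),\,g_r\big).\tag{1}$$

Entries outside the table are read as a border symbol $\#\in\Sigma$. Let $\mathsf{OK}\subseteq\Sigma$ be the set of symbols without the failure mark, and put

$$\mathcal G_N=\{g\in\{0,1\}^N: t^g(N-1,0)\in\mathsf{OK}\}.$$

If $M$ stages are completed within $N-1$ steps, then up to a reordering of coordinates,

$$\mathcal G_N=L_1^+\times\dots\times L_M^+\times\{0,1\}^e.\tag{2}$$

The numbers $M$ and $e$ and the reordering can be found by running the machine on $0^N$. Note that $0^N\in\mathcal G_N$.

**Lemma 2.**

- *(a) If $L$ is easy to count, then $|\mathcal G_N|$ is computable in time polynomial in $N$. The converse holds even if $N$ is restricted to powers of two.*
- *(b) If $L$ is easy to sample, then a uniform element of $\mathcal G_N$ can be drawn in time polynomial in $N$.*
- *(c) There are a polynomial $N_0(m)\ge m+3$ and a polynomial-time decoder with the following property. For $N\ge N_0(m)$ and uniform $g\in\mathcal G_N$, the decoder fails with probability less than $2^{-m}$, and otherwise returns a uniform element of $L_m$.*

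*Proof.* Choose $N_0$ so that $N\ge N_0(m)$ implies $M\ge m$.

(a) By (2), $|\mathcal G_N|=2^ea_1\cdots a_M$, which gives the first claim. For the converse, note that $a_m<2^{q(m+1)}$, while $a_j\equiv1\pmod{2^{q(m+1)}}$ for all $j>m$. Hence $a_m$ is the remainder of $a_m\cdots a_M$ modulo $2^{q(m+1)}$. We can therefore recover $a_1,a_2,\dots$ in turn from $|\mathcal G_N|$.

(b) It suffices to sample each $L_m^+$. With probability $2^{-q(m)}$, compute $a_m$ by exhaustive search, and then return the dummy with probability $2^{q(m)}/a_m$. In all remaining cases, return $1yz$ for uniform $y\in L_m$ and uniform $z$. The dummy has probability exactly $1/a_m$. The expected cost of the search is polynomial because $q(m)\ge p(m)$.

(c) Read the $m$th component of $g$ in (2). Fail if it is the dummy, and otherwise return its part $y$. The failure probability is $1/a_m<2^{-m}$. □

### Frames

Let $k=d+1$. The vocabulary of $A_L$ has unary predicates $I,V,X_1,\dots,X_k$ and binary predicates $<,\mathit{Row},\mathit{Col},\mathit{Ind},\mathit{Val}$.

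For $b\ge2$ and $N=2^b$, the domain $\Delta_b$ consists of two parts:

- the *core*, made up of $I=\{i_0,\dots,i_{b-1}\}$ and $V=\{v_0,\dots,v_{b-1}\}$;
- the *slots* $(r,c,t,j)$, for $0\le r,c<N$, $t\in[k]$ and $0\le j<b$.

The $b$ slots that share $(r,c,t)$ form a *block*. The domain has size $n_b=2b+kb4^b$, so the core has size $O(\log n_b)$.

**Definition 4** (Frame)**.** *A frame of order $b$ is a structure on $\Delta_b$ given by a permutation $\pi_{r,c,t}$ of $\{0,\dots,b-1\}$ for each block. The predicates $I$ and $V$ mark the two halves of the core, and $<$ orders each half by subscript. A slot $x=(r,c,t,j)$ satisfies:*

- *$X_t(x)$, $\mathit{Ind}(x,i_j)$ and $\mathit{Val}(x,v_{\pi_{r,c,t}(j)})$;*
- *$\mathit{Row}(x,i_l)$ whenever bit $l$ of $r$ is $1$;*
- *$\mathit{Col}(x,i_l)$ whenever bit $l$ of $c$ is $1$.*

*No other atom is true. The picture of the frame is the $N\times N$ array over $\{0,1\}^k$ whose entry $(r,c)$ lists the parities of $\pi_{r,c,1},\dots,\pi_{r,c,k}$.*

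An isomorphism between frames fixes the ordered core, and hence fixes every slot. Thus frames are rigid and pairwise non-isomorphic.

For $g\in\{0,1\}^N$, let $s^g$ be the picture with entries $s^g(r,c)=(t^g(r,c),g_r)$.

**Lemma 3.** *There is an $\mathbf{FO}^3$ sentence $A_L$ whose finite models are exactly the isomorphic copies of frames with a picture $s^g$, $g\in\mathcal G_N$.*

*Proof.* Each formula below has at most two free variables. We apply it to other variables by permuting the names $x,y,z$. Let $X(x)$ abbreviate $\bigvee_tX_t(x)$, and define, for a binary predicate $P$,

$$
\begin{aligned}
x\equiv_Py&:=X(x)\wedge X(y)\wedge\forall z\,(P(x,z)\leftrightarrow P(y,z)),\\
x\prec_Py&:=\exists z\,\big(P(x,z)\wedge\exists x\,(z<x\wedge P(y,x))\big),\\
\mathit{Blk}(x,y)&:=x\equiv_{\mathit{Row}}y\wedge x\equiv_{\mathit{Col}}y\wedge\textstyle\bigvee_t(X_t(x)\wedge X_t(y)),\\
\mathit{Carry}_P(x,z)&:=\forall y\,(y<z\to P(x,y)),\\
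\mathit{Inc}_P(x,y)&:=\exists z\,(I(z)\wedge\neg P(x,z))\ \wedge\\
&\qquad\forall z\,\big(I(z)\to(P(y,z)\leftrightarrow(P(x,z)\oplus\mathit{Carry}_P(x,z)))\big).
\end{aligned}
$$

For $P\in\{\mathit{Row},\mathit{Col}\}$, the formula $\mathit{Inc}_P(x,y)$ says that the $P$-address of $y$ is that of $x$ plus one.

*Defining frames.* The following conditions are expressible with three variables.

1. The unary predicates partition the domain, and each binary predicate joins only the sorts that it joins in Definition 4. The relation $<$ is a strict linear order on each of $I$ and $V$, and $|I|\ge2$. Each slot has exactly one $\mathit{Ind}$-neighbour and exactly one $\mathit{Val}$-neighbour.
2. For each $z\in I$ and $t\in[k]$, some $x\in X_t$ satisfies $\mathit{Ind}(x,z)$ and has no $\mathit{Row}$- or $\mathit{Col}$-neighbour.
3. Let $\{P,P'\}=\{\mathit{Row},\mathit{Col}\}$. If $x\in X_t$ is not $P$-adjacent to all of $I$, then some $y\in X_t$ satisfies $\mathit{Inc}_P(x,y)\wedge x\equiv_{P'}y\wedge x\equiv_{\mathit{Ind}}y$.
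4. If $\mathit{Blk}(x,y)$ holds, then each of $x\equiv_{\mathit{Ind}}y$ and $x\equiv_{\mathit{Val}}y$ implies $x=y$.
5. For each slot $x$ and each $z\in V$, some $y$ satisfies $\mathit{Blk}(x,y)\wedge\mathit{Val}(y,z)$.

Let $b=|I|$. By conditions 2 and 3 every address $(r,c,t,j)$ occurs, and by condition 4 it occurs only once. By conditions 4 and 5, $\mathit{Val}$ maps each block bijectively onto $V$. So the conditions define the copies of frames.

*Reading the picture.* For a formula $\chi(x,z)$, put

$$
\begin{aligned}
\mathit{Prev}(y,z)&:=\exists x\,\big(\mathit{Row}(y,x)\wedge x<z\wedge\neg\exists y\,(x<y\wedge y<z)\big),\\
\mathit{Odd}[\chi](x)&:=\exists y\,\Big(\forall z\,\big(I(z)\to(\mathit{Row}(y,z)\leftrightarrow(\chi(x,z)\oplus\mathit{Prev}(y,z)))\big)\\
&\qquad\qquad\wedge\exists z\,(\mathit{Row}(y,z)\wedge\neg\exists x\,(z<x))\Big).
\end{aligned}
$$

The first conjunct makes the row address of $y$ list the prefix parities of $\chi(x,\cdot)$ along $I$. Such a $y$ exists because every subset of $I$ is a row address. The second conjunct reads the last parity. Hence $\mathit{Odd}[\chi](x)$ holds exactly when $\chi(x,z)$ holds for an odd number of $z\in I$. Now let

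$$
\begin{aligned}
\mathit{Inv}(x,z)&:=\exists y\,\big(\mathit{Blk}(x,y)\wedge\mathit{Ind}(y,z)\wedge y\prec_{\mathit{Ind}}x\wedge x\prec_{\mathit{Val}}y\big),\\
\chi_t(x,z)&:=\exists y\,\big(X_t(y)\wedge x\equiv_{\mathit{Row}}y\wedge x\equiv_{\mathit{Col}}y\wedge\mathit{Ind}(y,z)\wedge\mathit{Odd}[\mathit{Inv}](y)\big).
\end{aligned}
$$

The formula $\mathit{Odd}[\mathit{Inv}](y)$ gives the parity of the number of inversions whose later position is $y$. So for a slot $x$ at $(r,c)$, the formula $\mathit{Odd}[\chi_t](x)$ gives the parity of $\pi_{r,c,t}$.

*Checking the table.* Horizontal adjacency in the picture is defined by $x\equiv_{\mathit{Row}}y\wedge\mathit{Inc}_{\mathit{Col}}(x,y)$, and vertical adjacency is defined symmetrically. The entry at $x$ and the entries to its left and right, or their absence, are therefore described by $\mathbf{FO}^3$ formulas with the single free variable $x$. We require that the $k$th bit is constant along each row, that row $0$ is the initial row, that (1) holds for all vertically adjacent slots, and that the symbol at $(N-1,0)$ lies in $\mathsf{OK}$. These conditions hold exactly for the pictures $s^g$ with $g\in\mathcal G_N$. □

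### Hiding the Picture

Fix $\varphi\in\mathbf{C}^2$, a cardinality constraint $\mathcal C$ and a weighting. Apply Lemma 1 over the joint vocabulary of $\varphi$ and $A_L$. For a picture $s$, let $\Omega_s$ be the set of accepted worlds on $\Delta_b$ that satisfy $\mathcal C$ and expand some frame with picture $s$. Let $Z_s$ be their total weight.

**Lemma 4.** *If $b>\nu$, then $Z_s$ is the same for all pictures $s$ of frames of order $b$.*

*Proof.* It suffices to compare pictures $s$ and $s'$ that differ only in the parity of one block $Q$. Take $\omega\in\Omega_s$. Since $|Q|=b>\nu$, two slots of $Q$ have the same profile towards $V$. Let $x,x'$ be the lexicographically first such pair. Define $\iota(\omega)$ by exchanging the B-types of $(x,v)$ and $(x',v)$ for every $v\in V$.

We claim that no profile towards the whole domain changes. U-types are untouched. The vectors $\mathrm{cnt}(x,V)$ and $\mathrm{cnt}(x',V)$ are exchanged, but they are equal, and the counts of $x$ and $x'$ outside $V$ are untouched. Each $v\in V$ sees the same two B-types as before, on two elements of equal U-type. No other element is affected. Hence $\iota(\omega)$ is accepted. It also has the same count-statistics as $\omega$, so it satisfies $\mathcal C$ and has the same weight.

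The only true frame atoms between a slot and $V$ are $\mathit{Val}$-atoms. The exchange therefore composes the permutation of $Q$ with a transposition and leaves the rest of the frame alone. Thus $\iota(\omega)\in\Omega_{s'}$.

Finally, every slot of $Q$ keeps its profile towards $V$. The same pair is therefore selected in $\iota(\omega)$, and $\iota(\iota(\omega))=\omega$. So $\iota$ is a weight-preserving bijection between $\Omega_s$ and $\Omega_{s'}$. □

### Complexity

A frame defines a large grid, but no frame atom joins two slots. Together with the small size of the core, this makes $Z_s$ tractable.

**Lemma 5.** *Given $s$, one can compute $Z_s$ in time polynomial in $n_b$. If $Z_s>0$, one can also draw $\omega\in\Omega_s$ with probability $W(\omega)/Z_s$ in polynomial time.*

*Proof.* We build a world by inserting one element at a time: first the core, and then the slots, block by block and in order of index. An insertion fixes the U-type of the new element and its B-types with all earlier elements. When a set $Y$ has been inserted, the *state* records:

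- the profile towards $Y$ of each individual core element in $Y$;
- the number of slots in $Y$ with each profile towards $Y$;
- the count-statistics so far;
- the set of values used in the current block, and the parity of its inversions so far.

With $\ell$ predicates, there are at most $\nu^{2b}(n_b+1)^\nu(n_b^2+1)^\ell\,2^{b+1}$ states per step. This is polynomial in $n_b$, since $4^b\le n_b$.

A *move* specifies the U-type of the new element and its B-type with each earlier core element. For each profile and B-type, it also specifies how many earlier slots of that profile are joined to the new element by that B-type. There are polynomially many moves. We allow only those that agree with Definition 4, give a new slot exactly one value not yet used in its block, and end each block with the parity prescribed by $s$.

Because the frame has no atoms between slots, it does not matter which earlier slots of a given profile receive which B-types. The number of such choices is a product of multinomial coefficients. All of them contribute the same weight and lead to the same next state.

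By backward induction, the total weight of the completions of a partial world to a member of $\Omega_s$ depends only on its state. At the last step this value is $1$ if all profiles that occur are accepting and $\mathcal C$ holds, and $0$ otherwise. At earlier steps it is the sum, over the allowed moves, of the number of choices times their weight times the value of the next state. The value of the initial state is $Z_s$. All numbers have polynomial bit length.

To sample, start at the initial state, choose each move with probability proportional to its term, and realise it by a uniform choice. The probabilities telescope to $W(\omega)/Z_s$. □

*Proof of Theorem 1.* The sentence $A_L$ has models only on domains of size $n_b$. For fixed $\varphi$, the finitely many orders $b\le\nu$ are handled by exhaustive search. Let $b>\nu$, and write $Z(\varphi,\mathcal C)$ for the common value in Lemma 4. We can compute it by applying Lemma 5 to the all-zero picture.

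Each model of $A_L$ on $[n_b]$ comes from exactly one frame and one bijection $\Delta_b\to[n_b]$. Lemmas 3 and 4 therefore give

$$\mathsf{WFOMC}(A_L\wedge\varphi\wedge\mathcal C,n_b,w,\bar w)=n_b!\cdot|\mathcal G_N|\cdot Z(\varphi,\mathcal C).\tag{3}$$

*Inference.* By (3), the probability of a query $\psi$ is $Z(\varphi\wedge\psi,\mathcal C)/Z(\varphi,\mathcal C)$ for all large $b$. The factor $|\mathcal G_N|$ cancels.

*Counting.* If $L$ is easy to count, then (3) is computable by Lemma 2(a). Conversely, $A_L$ has $n_b!\,|\mathcal G_N|\,(b!/2)^{kN^2}$ models on $[n_b]$. Counting them yields $|\mathcal G_N|$, and Lemma 2(a) applies again.

*Sampling.* If $L$ is easy to sample, draw a uniform $g\in\mathcal G_N$ by Lemma 2(b), and then draw $\omega\in\Omega_{s^g}$ by Lemma 5. Relabel by a uniform bijection and forget the auxiliary predicates. A model $\mu$ is returned with probability $W(\mu)/(n_b!\,|\mathcal G_N|\,Z(\varphi,\mathcal C))$, which is correct by (3).

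Conversely, all pictures of a given size belong to equally many frames. A uniform model of $A_L$ therefore has picture $s^g$ for a uniform $g\in\mathcal G_N$. Given $m$, take the least $b$ with $2^b\ge N_0(m)$, so that $n_b$ is polynomial in $m$. Draw models until the decoder of Lemma 2(c) succeeds. □

## Counting and Sampling in $\mathbf{UFO}^3$

Every sentence $\forall x\forall y:\psi(x,y)$ can be both counted and sampled. We now show that one more universal quantifier is enough to separate the two tasks for individual sentences. Here we allow ternary predicates.

**Theorem 2.** *For every family $L$ there is a $\mathbf{UFO}^3$ sentence $U_L$ such that:*

1. *If $L$ is easy to count, then $U_L$ is domain-liftable. Conversely, if the models of $U_L$ can be counted in polynomial time, then $L$ is easy to count.*
2. *If $L$ is easy to sample, then $U_L$ is domain-liftable under sampling. Conversely, if $U_L$ has a lifted UMS, then $L$ is easy to sample.*

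A universal sentence cannot demand that every element has a successor, and Skolemization with negative weights does not preserve sampling. We must therefore tolerate models with a broken successor relation. We make these models rare by a reward, and easy to count by a one-bit wire that any break will cut.

*Proof.* We use binary predicates $<$ and $S$, unary predicates $\mathit{First},\mathit{Last},\mathit{Guess},\mathit{Wire}$, and ternary predicates $T_1,\dots,T_u$ with $u=3d+5$. We also use three $d$-tuples of binary predicates, $\mathit{Cur}$, $\mathit{Lft}$ and $\mathit{Rgt}$, which we regard as taking values in $\Sigma$. Let $U$ say that $<$ is a strict linear order and that the following hold for all $x,y,z$.

*Scaffold:*

$$
\begin{gathered}
S(x,y)\to\big(x<y\wedge\neg(x<z\wedge z<y)\big),\\
\mathit{First}(x)\to\neg(y<x),\qquad\mathit{Last}(x)\to\neg(x<y).
\end{gathered}
$$

*Table:*

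$$
\begin{aligned}
\mathit{First}(x)\wedge\mathit{First}(y)&\to\mathit{Cur}(x,y)=\mathsf{start},\\
\mathit{First}(x)\wedge\neg\mathit{First}(y)&\to\mathit{Cur}(x,y)=\mathsf{blank},\\
S(x,z)&\to\mathit{Cur}(z,y)=f\big(\mathit{Lft}(x,y),\mathit{Cur}(x,y),\mathit{Rgt}(x,y),\mathit{Guess}(x)\big),\\
S(y,z)&\to\mathit{Lft}(x,z)=\mathit{Cur}(x,y)\wedge\mathit{Rgt}(x,y)=\mathit{Cur}(x,z),\\
\mathit{First}(y)&\to\mathit{Lft}(x,y)=\#,\\
\mathit{Last}(y)&\to\mathit{Rgt}(x,y)=\#.
\end{aligned}
$$

*Wire:*

$$
\begin{gathered}
\mathit{First}(x)\to\mathit{Wire}(x),\qquad S(x,y)\to(\mathit{Wire}(x)\leftrightarrow\mathit{Wire}(y)),\\
\mathit{Last}(x)\wedge\mathit{First}(y)\to\big(\mathit{Wire}(x)\leftrightarrow\mathit{Cur}(x,y)\in\mathsf{OK}\big).
\end{gathered}
$$

*Reward,* for each $j\in[u]$:

$$T_j(x,y,z)\to S(x,y)\vee\big(x=y\wedge(\mathit{First}(x)\vee\mathit{Last}(x))\big).$$

Let $n\ge3$ and fix one of the $n!$ orders. The scaffold clauses permit $n+1$ atoms: the $n-1$ successor pairs, $\mathit{First}$ on the minimum, and $\mathit{Last}$ on the maximum. Call a model *intact* if all of them are true, and *broken* otherwise. Fix a scaffold in which $h$ successor pairs are missing. Let $\alpha,\beta\in\{0,1\}$ indicate whether $\mathit{First}$ and $\mathit{Last}$, respectively, are missing. We count the remaining choices.

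- There are $2^n$ choices of $\mathit{Guess}$ and $2^{un(n+1-h-\alpha-\beta)}$ choices of $T_1,\dots,T_u$.
- Fill in the table row by row. Exactly $h+\alpha$ rows of $\mathit{Cur}$ are free. In each row, $h+\alpha$ entries of $\mathit{Lft}$ and $h+\beta$ entries of $\mathit{Rgt}$ are free. Every other entry is fixed by exactly one clause. This gives $2^{dn(3h+2\alpha+\beta)}$ tables.
- The wire is constant on each of the $h+1$ segments of $S$. If $\alpha+\beta\ge1$, its last clause is void and it has $2^{h+\alpha}$ settings. If $\alpha=\beta=0$ and $h\ge1$, its values on the first and last segments are forced separately. It then has $2^{h-1}$ settings, *whatever the table contains*.
- If the scaffold is intact, then $\mathit{Cur}=t^g$ for the string $g$ spelled by $\mathit{Guess}$. The wire has one setting if $g\in\mathcal G_n$, and none otherwise.

The number of models of $U$ is therefore

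$$n!\,2^{un(n+1)}\big(|\mathcal G_n|+\varepsilon_n\big),\tag{4}$$

where the broken models contribute the explicit sum

$$\varepsilon_n=2^n\sum_{(h,\alpha,\beta)\ne(0,0,0)}\binom{n-1}{h}\,2^{dn(3h+2\alpha+\beta)-un(h+\alpha+\beta)+h+\alpha-\mathbb 1[\alpha=\beta=0]}.$$

At most $(n+1)^j$ scaffolds have $j$ missing atoms, and each contributes at most $2^{(1-5n)j}$ to the sum. Since $2(n+1)\le2^{2n}$, we get $\varepsilon_n\le2^n\sum_{j\ge1}2^{-3nj}\le2^{-n}$.

By (4) and Lemma 2(a), the models of $U$ can be counted in polynomial time exactly when $L$ is easy to count.

A uniform model is intact with probability at least $1-2^{-n}$, and its string $g$ is then uniform in $\mathcal G_n$. So a lifted UMS for $U$ gives a sampler for $L$, by Lemma 2(c).

Now suppose that $L$ is easy to sample. Lemma 2(b) gives uniform intact models. The enumeration above gives uniform broken models: choose $(h,\alpha,\beta)$ in proportion to its term, and make all free choices uniformly. It remains to mix the two kinds correctly. With probability $2^{-n}$, compute $|\mathcal G_n|$ by exhaustive search, and then output a broken model with probability $2^n\varepsilon_n/(|\mathcal G_n|+\varepsilon_n)\le1$. In all remaining cases, output an intact model. This is an exact UMS with polynomial expected running time.

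Lemma 6 in the Appendix converts $U$ into a sentence $U_L$ whose models on $[n]$ correspond bijectively to those of $U$ and all have the same count-statistics. Under any weighting, these models have one common, easily computed weight. The statements for unit weights thus extend to all weightings. □

## Applications

We now choose particular families. The first gives the example from the introduction.

**Corollary 1.** *There are an $\mathbf{FO}^3$ sentence $A$ with $\mathbf{C}^2[A]$ domain-liftable, and a domain-liftable $\mathbf{UFO}^3$ sentence $U$, such that the following hold for each of the two sentences.*

- *A model on $[n]$ can be constructed in polynomial time whenever one exists.*
- *Suppose that, for some constant $c$, a polynomial-time algorithm samples the models within total variation distance $1-n^{-c}$ of uniform. Then $2^m-1$ can be factored in expected time polynomial in $m$.*

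*Proof.* Let $L_m$ contain one string: the sorted list of prime factors of $2^m-1$, with multiplicity, canonically encoded and padded. Membership is decidable in polynomial time (Agrawal, Kayal, and Saxena 2004), and $|L_m|=1$. Take $A=A_L$ and $U=U_L$. The all-zero string $g$ gives explicit models.

By the proofs above, for a suitable $n$ polynomial in $m$, a uniform model decodes to the factorization with probability at least $1-2^{1-m}$. An approximate sample does so with probability at least $n^{-c}-2^{1-m}$, which is inverse polynomial for large $m$. We repeat until the result passes the membership test. □

Let $\mathsf{NE}$, $\mathsf{UE}$, $\mathsf{BPE}$ and $\mathsf{ZPE}$ denote nondeterministic, unambiguous, bounded-error and zero-error time $2^{O(\ell)}$ on inputs of length $\ell$. The class $\#\mathsf P_1$ is the restriction of $\#\mathsf P$ to unary inputs.

**Corollary 2.** *Under each of the following assumptions, there is an $\mathbf{FO}^3$ axiom $A$ with the stated properties.*

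1. *If $\mathsf{UE}\cap\mathsf{coUE}\not\subseteq\mathsf{ZPE}$: the logic $\mathbf{C}^2[A]$ is domain-liftable, but $A$ has no lifted UMS.*
2. *If $\mathsf{NE}\not\subseteq\mathsf{BPE}$: the logic $\mathbf{C}^2[A]$ has lifted inference, but $A$ has no lifted UMS.*
3. *If $\#\mathsf P_1\not\subseteq\mathsf{FP}$: the logic $\mathbf{C}^2[A]$ has lifted inference and is domain-liftable under sampling, but $A$ is not domain-liftable.*

*Proof.* In each case we apply Theorem 1 to a suitable family.

1. Writing inputs in unary gives a unary language in $(\mathsf{UP}\cap\mathsf{coUP})\setminus\mathsf{ZPP}$. Let $L_m$ contain only the answer for $1^m$ followed by its unique certificate, padded. Then $|L_m|=1$, and a sampler would decide the language with zero error.
2. Similarly, there is a unary language in $\mathsf{NP}\setminus\mathsf{BPP}$. Let $L_m$ contain the zero string and the strings $1y$ for all witnesses $y$ of $1^m$. A uniform element reveals a witness with probability at least $1/2$ whenever one exists.
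3. Take a function in $\#\mathsf P_1\setminus\mathsf{FP}$, with witness sets $Y_m\subseteq\{0,1\}^{p(m)}$. Let $L_m=0\{0,1\}^{p(m)}\cup1Y_m$. This family is easy to sample by rejection, and $|L_m|=2^{p(m)}+|Y_m|$. □

The second assumption is the randomized form of the one used by Jaeger (2015), and the third underlies the hardness results of Beame et al. (2015). For the implication from counting to sampling, we can give the exact condition.

**Corollary 3.** *The following are equivalent.*

1. *Whenever a first-order sentence has polynomial-time WFOMC under some weighting, it has a lifted WMS under that weighting.*
2. *Every domain-liftable $\mathbf{UFO}^3$ sentence has a lifted UMS.*
3. *Every $\mathbf{FO}^3$ sentence $A$ over unary and binary predicates with $\mathbf{C}^2[A]$ domain-liftable has a lifted UMS.*
4. *Every family that is easy to count is easy to sample.*

*Proof.* Statement 1 implies statements 2 and 3. These imply statement 4, by Theorems 2 and 1 respectively.

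Assume statement 4, and take a sentence and weighting as in statement 1. Scale the weights to integers, which does not change the distribution. Let $L_n$ contain the zero string and the fixed-length encodings $1\langle\mu,j\rangle$, where $\mu$ is a model on $[n]$ and $0\le j<W(\mu)$. Then $|L_n|$ is one more than the weighted count, so $L$ is easy to count and hence easy to sample. Draw elements until a non-zero one appears, and output its $\mu$. □

If $\mathsf P=\mathsf{NP}$, every family is easy to sample (Jerrum, Valiant, and Vazirani 1986). An unconditional separation for first-order sentences would therefore prove $\mathsf P\ne\mathsf{NP}$. For reductions that treat the axiom as a black box, no assumption is needed.

**Corollary 4.** *There is an isomorphism-invariant constraint $\mathcal A$ on unary and binary predicates such that $\mathbf{C}^2[\mathcal A]$ is domain-liftable, but $\mathcal A$ has no lifted UMS, even with an oracle that tests whether a world satisfies $\mathcal A$.*

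*Proof.* For each order $b$, choose a picture $s_b$ uniformly and independently at random. Let $\mathcal A$ accept the copies of frames with these pictures. For any choice, (3) holds for $b>\nu$ with $1$ in place of $|\mathcal G_N|$, and the finitely many other values can be stored in a table. So the logic is domain-liftable without any oracle.

Fix an oracle algorithm, run it on domain size $n_b$, and stop it after $2^N$ steps, where $N=2^b$. Each query tests at most one picture, and so does the output. Averaged over $s_b$, the algorithm outputs a model with probability at most $(2^N+1)2^{-kN^2}$. A lifted UMS would succeed with probability at least $1/2$ for all large $b$. By Markov's inequality, the sequences $(s_b)$ for which this happens have measure zero. There are only countably many algorithms, so some sequence defeats them all. □

## Domain-Liftability Under Sampling with Graph Axioms

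Since counting does not supply a sampler in general, each axiom needs its own argument. We give one for three axioms whose counting problems are known to be tractable.

**Theorem 3.** *Let $\mathcal A$ require a binary predicate $R$ to be acyclic, or to be strongly connected, or to be connected when directions are ignored. In each case, $\mathbf{C}^2[\mathcal A]$ is domain-liftable under sampling.*

The proof splits the domain in two, as in Malhotra, Bizzaro, and Serafini (2025). We use identities without subtraction, so that the recursive method of random generation (Flajolet, Zimmermann, and Van Cutsem 1994) applies.

*Proof.* Connectivity reduces to strong connectivity of a new predicate defined as $R(x,y)\vee R(y,x)$. We treat the other two axioms together.

Let $\mathcal K$ be an isomorphism-closed class of digraphs whose vertices carry marks $\lambda$ from a finite set. Say that $\mathcal K$ *splits* if every marked digraph with at least two vertices satisfies

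$$\mathbb 1[(G,\lambda)\in\mathcal K]=\sum_{Y,Y',\lambda'}\kappa\cdot\mathbb 1[(G[Y],\lambda')\in\mathcal K]\cdot\mathbb 1[(G[Y'],\lambda')\in\mathcal K].\tag{5}$$

Here $(Y,Y')$ ranges over the partitions of the vertices into two non-empty sides, and $\lambda'$ ranges over new markings. The rational $\kappa\ge0$ must be computable in polynomial time from the histogram of the following vertex data: side, old mark, new mark, and whether there is an arc to, and an arc from, the other side.

*Acyclicity.* Let $\mathcal K$ consist of the acyclic digraphs in which the marked set $E$ is exactly the set of sources. Put $\kappa=1/|E|$ when the following hold, and $\kappa=0$ otherwise: $Y=\{r\}$ with $r\in E\cap E'$; no arc leads from $Y'$ to $r$; and $E\cap Y'$ consists of the vertices of $E'\cap Y'$ with no arc from $r$. A member of $\mathcal K$ has exactly one non-zero term for each source. Conversely, any non-zero term implies membership. So (5) holds.

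*Strong connectivity.* Mark two sets $E$ and $O$. Let $\mathcal K$ consist of the marked digraphs in which every vertex is reachable from $E$ and can reach $O$, allowing paths of length zero. For a fixed $r\in E$, consider two kinds of term.

- We have $Y=\{r\}$ and $O\ne\emptyset$, and $r$ carries both new marks. In $Y'$, the set $E'$ consists of the vertices with an arc from $r$.
- We have $r\in Y$, and no arc leads from $Y$ to $Y'$. Moreover, $E'=\{r\}\cup(E\cap Y')$ and $O'\cap Y=O\cap Y$.

In both kinds, $O'\cap Y'$ consists of $O\cap Y'$ and the vertices of $Y'$ with an arc into $Y$.

In the term of the first kind, both parts lie in $\mathcal K$ exactly when the whole digraph does and $r$ reaches every vertex. Indeed, $r$ then reaches the non-empty set $O$, and a path to $O$ either avoids $r$ or enters it. In a term of the second kind, both parts lie in $\mathcal K$ exactly when the whole digraph does and $Y$ is the set reachable from $r$. This is because a path that enters $Y$ stays there.

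Thus each $r\in E$ contributes one non-zero term for a member of $\mathcal K$, and none for a non-member. Giving these terms coefficient $1/|E|$ proves (5). A digraph is strongly connected exactly when it lies in $\mathcal K$ with $E=O=\{r\}$, for any one vertex $r$.

*Sampling from a class that splits.* Apply Lemma 1 to the given $\mathbf{C}^2$ sentence. A *request* on a set $D$ prescribes the count-statistics and, for each element, a mark and a profile towards $D$. Let $H$ be the total weight of the worlds on $D$ that meet the request and whose marked $R$-graph is in $\mathcal K$. By symmetry, $H$ depends only on the count-statistics and the histogram of marks and profiles. So there are polynomially many values to compute. Those for singletons are immediate.

For larger $D$, apply (5). Refine the request by giving each element a side, a new mark, a count vector towards its own side and a count vector towards the other side. The two vectors must add up to the prescribed one. Also divide the count-statistics among the two sides and the crossing pairs. Then

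$$H=\sum_{\text{refinements}}\kappa\cdot H_Y\cdot H_{Y'}\cdot J,\tag{6}$$

where $J$ is the total weight of the assignments of B-types to crossing pairs that have the prescribed counts and statistics.

We compute $J$, and sample these assignments, as in Lemma 5. Insert the elements of $Y'$ one at a time, allowing only moves that give the inserted element its prescribed crossing count. The state consists of the statistics so far and the histogram, over $Y$, of U-types, prescribed crossing counts and crossing counts accumulated so far.

A term of (6) depends only on the histogram of the refinement and the division of the statistics. The number of refinements with a given histogram is a product of multinomial coefficients. So all values $H$ are computable in polynomial time. To sample, choose a refinement with probability proportional to its term, sample the crossing pairs, and recurse on both sides. By (5), each world counted by $H$ is produced with probability $W(\omega)/H$. There are $n-1$ splits in total.

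It remains to choose the initial request on $[n]$. We choose it in proportion to $H$, again by way of its histogram, among the requests whose profiles are accepting and whose statistics satisfy $\mathcal C$. For acyclicity we allow all markings, so each model occurs once. For strong connectivity we allow the markings $E=O=\{r\}$, so each model occurs $n$ times. In both cases the output has the required distribution. □

## Discussion and Conclusion

We showed that, beyond two variables, first-order symmetry does not by itself turn counting into sampling. Lifted counting implies lifted sampling if and only if the same implication holds for arbitrary polynomial-time families. This remains true when we may count the models of the axiom conjoined with every two-variable sentence. Three variables are the fewest possible for such a separation, since $\mathbf{C}^2$ admits both kinds of algorithm.

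Several questions remain open. Our separating axioms encode computations, and we do not know of a natural graph property with the same behaviour; Theorem 3 rules out three candidates. We also do not know whether the axiom of Theorem 1 can be made universal while keeping its predicates unary and binary. Finally, Corollary 2 separates sampling from exact counting, but leaves open whether a lifted sampler always gives an efficient approximation of the model count.

## Appendix

### Equalizing the Count-Statistics

**Lemma 6.** *Let $U$ be a $\mathbf{UFO}^3$ sentence with predicates of arity one, two or three that forces $<$ to be a strict linear order. There is a $\mathbf{UFO}^3$ sentence $U'$ such that, for each $n\ge3$, the models of $U$ and $U'$ on $[n]$ are in bijection and all models of $U'$ on $[n]$ have the same count-statistics. The bijection and its inverse are computable in polynomial time.*

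*Proof.* Conjoin all $27$ substitution instances of the quantifier-free part of $U$. For $n\ge3$, we may then let $x,y,z$ range over pairwise distinct elements only. We make three changes of vocabulary, each of which is a bijection on models. Throughout, we require every predicate to be false on tuples with a repeated element.

1. Replace each predicate other than $<$ by one predicate for each equality pattern of its arguments. For instance, $T_1(x,x,y)$ becomes an atom of a new binary predicate.
2. Replace each unary predicate $Q$ by a binary predicate $Q'$ with $Q'(x,y)\leftrightarrow Q'(x,z)$. Read $Q(x)$ as $Q'(x,y)$, and similarly for the other variables.
3. Replace each predicate $P$ other than $<$ by two predicates $P^+$ and $P^-$ of the same arity. Require each of them to change its truth value when its first two arguments are exchanged. Read $P(x,y,\dots)$ as $P^+(x,y,\dots)$ if $x<y$, and as $P^-(x,y,\dots)$ otherwise.

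All the added conditions are universal and use three variables. In every model of the resulting sentence, each predicate, including $<$, is true on exactly half of the tuples of distinct elements and on no other tuple. □
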